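# Necessary Conditions for Closed-Form Solutions of Optimal Control Problems on Lie Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which right-invariant optimal control problems with quadratic cost have normal extremals that are exponential polynomials in time. On any matrix Lie group, if the controls are of this form, then the control directions and their first brackets span a subalgebra. On a compact group, if the trajectories are of this form, then the Galois group of their frequencies is a reflection group, and the Hamiltonian splits into commuting quadratic forms carried by subalgebras. If, in addition, the Euler–Lagrange equation decouples into successive linear equations, then the problem comes from a chain of subalgebras, and conversely. No symmetry of the cost is assumed.

**Key Words.** Bilinear systems, Lie groups, Euler–Lagrange equation, closed-form solutions, normality, reflection groups.

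## 1. Introduction

Some right-invariant optimal control problems can be solved as explicitly as the linear–quadratic problem. Baillieul (Ref. 1), continuing work of Brockett (Ref. 2), found a class of them on compact groups. He assumed that the control directions and their first brackets span the Lie algebra, and that the cost is adapted to certain subalgebras. He then decoupled the Euler–Lagrange equation into successive linear equations and obtained products of matrix exponentials. This paper asks how much of that structure is forced by the existence of a closed form.

Sufficient conditions are now well developed. The case of a symmetric pair is treated in Ref. 3. Bogoyavlenskii (Ref. 4) studied the Euler equations of an arbitrary chain of subalgebras. Product formulas for such chains are due to Souris (Ref. 5) and, in the sub-Riemannian case, to Jovanović, Šukilović, and Vukmirović (Ref. 6). Other examples are surveyed in Ref. 7.

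The closest converse results concern geodesics which are orbits of isometry groups. D'Atri and Ziller (Ref. 8) classified the naturally reductive invariant metrics on compact simple groups. Podobryaev (Ref. 9), for Carnot groups, and An, Yan, Zhang, and Zhang (Ref. 10), in general, showed that the sub-Riemannian geodesic orbit property forces step at most two. We assume no extra isometries, and we place no bound on the number of exponentials.

**Optimization Problem.** Let $G$ be a matrix Lie group with Lie algebra $\mathfrak g$. Let $A,B_1,\dots,B_m\in\mathfrak g$, with the $B_i$ linearly independent. Steer

$$\dot X=(A+U)X,\qquad U=\sum u_iB_i,\qquad X(0)=I,\tag{1}$$

to a given point in time $T$ so as to minimize $\int_0^T\sum u_i^2\,dt$.

Every positive-definite quadratic cost takes this form after a change of basis in $h_0=\operatorname{span}\{B_i\}$. For $a\in\mathfrak g$ and $p\in\mathfrak g^*$, put $\ell_a(p)=p(a)$. The normal extremals are given by the Euler–Lagrange equation

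$$\dot\ell_a=\ell_{[a,A+U]},\qquad u_i=\ell_{B_i}.\tag{2}$$

By the *compact case* we mean $\mathfrak g\subseteq so(n)$. We then identify $p$ with $M\in\mathfrak g$ by the trace inner product, and (2) becomes

$$\dot M=[A+PM,M],\qquad PM=\sum\langle M,B_i\rangle B_i.\tag{3}$$

**Definition 1.1.** An *exponential polynomial* is a finite sum of terms $ct^ke^{\lambda t}$, with $c,\lambda\in\mathbb C$. The problem has *closed-form controls* if the $u_i(t)$ in (2) are exponential polynomials for a set of initial multipliers of positive measure. It has *closed-form trajectories* if the same is true of the entries of $X(t)$.

Every finite product of one-parameter subgroups has exponential polynomial entries. Nothing is assumed about how the factors depend on the initial multiplier.

We prove three theorems.

(a) On any $G$, closed-form controls force $h_0+[h_0,h_0]$ to be a subalgebra (Theorem 2.1). For controllable systems without drift, Baillieul's sufficient condition for normality is thus necessary for a closed form.

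(b) In the compact case, closed-form trajectories force the Hamiltonian to split into commuting quadratic forms carried by subalgebras. The splitting is governed by a finite reflection group (Theorem 3.1).

(c) In the compact case, the problems which have closed-form trajectories and a decoupled Euler–Lagrange equation are exactly those given by chains of subalgebras (Theorem 4.1).

We have not determined whether the decoupling hypothesis can be removed from (c).

**Remark 1.1.** It is convenient to make the equations homogeneous. Let $\hat{\mathfrak g}=\mathfrak g\oplus\mathbb R$, with $\mathbb R$ central, and let $s$ be the new coordinate. Put

$$H=s\,\ell_A+\tfrac12\sum\ell_{B_i}^2,\qquad \{\ell_a,\ell_b\}=\ell_{[a,b]}.\tag{4}$$

The equation $\dot f=\{f,H\}$ is (2) with drift $sA$. Its solutions with $s\ne0$ are rescalings of those with $s=1$. Hence the hypotheses of Definition 1.1 carry over to a set of positive measure of pairs $(p,s)$.

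## 2. Frequencies and Normality

Consider a real polynomial vector field on $\mathbb R^N$, and let $D$ denote differentiation along it. Call a function $c$ an *integral* if $Dc=0$. The derivation $D$ extends uniquely to algebraic functions, and a function algebraic over the integrals is an integral.

By a *divisorial valuation* of a finite extension of $\mathbb C(y_1,\dots,y_N)$, we shall mean an extension of the order of vanishing along an irreducible polynomial. A rational function on which all of these are nonnegative is a polynomial.

**Lemma 2.1.** Let $f\ne0$ be a real polynomial. Suppose that $f(y(t))$ is an exponential polynomial for a set of initial values of positive measure. Then there is a polynomial

$$p_f(\lambda)=\lambda^k+c_1\lambda^{k-1}+\dots+c_k$$

with the following properties.

(i) The $c_j$ are real polynomial integrals, and $p_f(D)f=0$. In particular, $f(y(t))$ is an exponential polynomial for every initial value.

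(ii) No nonzero polynomial in $D$ of lower degree annihilates $f$, if its coefficients are integrals in some differential extension field.

(iii) If the solutions exist for all time and $f$ is bounded on each of them, then the roots of $p_f$ are purely imaginary at every real point, and simple off a hypersurface.

**Proof.** Let $\Delta_k=\det(D^{i+j}f)_{0\le i,j\le k}$. It vanishes at each initial value for which $f(y(t))$ satisfies a constant-coefficient equation of order $k$. Countably many hypersurfaces have measure zero, so some $\Delta_k$ vanishes identically. Take the least such $k$.

Now $\Delta_k$ is the Wronskian of $f,\dots,D^kf$, and $\Delta_{k-1}\neq0$. The Wronskian criterion (Ref. 11) gives (ii), and also a relation $p_f(D)f=0$ whose coefficients are real rational integrals.

To see that they are polynomials, we use the argument of Fatou's lemma on rational series. Write $p_f=(\lambda-\alpha)q$ in a splitting field. Then $\phi=q(D)f$ is nonzero, and

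$$\alpha^\nu\phi=q(D)D^\nu f,\qquad \nu=0,1,\dots.\tag{5}$$

Let $v$ be a divisorial valuation. Since each $D^\nu f$ is a polynomial, the valuation of the right-hand side is bounded below independently of $\nu$. Hence $v(\alpha)\ge0$. This holds for all roots and all $v$, which proves (i).

At a real point where $\Delta_{k-1}\ne0$, the polynomial $p_f$ gives the minimal constant-coefficient equation of $f(y(t))$. If this function is bounded, the roots are simple and imaginary. Continuity gives the rest of (iii). ∎

**Lemma 2.2.** In the situation of Lemma 2.1, let $w$ be an equilibrium at which the linearized field is nilpotent. Then $p_f(\lambda)=\lambda^k$ at $w$.

**Proof.** Let $\mathcal O$ be the ring of analytic germs at $w$, with maximal ideal $\mathfrak m$. By Hensel's lemma, $p_f=p_0p_1$ with monic factors over $\mathcal O$, where $p_0=\lambda^l$ and $p_1(0)\ne0$ at $w$. The coefficients of both factors are algebraic over the $c_j$, so they are integrals.

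The operator $D$ is nilpotent on $\mathfrak m/\mathfrak m^2$, hence on each $\mathcal O/\mathfrak m^\nu$. On that space, $p_1(D)$ is a nonzero scalar plus commuting nilpotent operators, so it is invertible. Thus $p_0(D)f$ lies in every $\mathfrak m^\nu$ and vanishes. Lemma 2.1(ii) gives $l=k$. ∎

**Theorem 2.1.** Suppose that the problem has closed-form controls. Then:

(i) $\mathfrak l=h_0+[h_0,h_0]$ is a subalgebra;

(ii) in the compact case, also $[A,\mathfrak l]\subseteq\mathfrak l$.

**Proof.** Apply Lemma 2.1 to $f=u_i$ and the Hamiltonian (4). The identity $p_f(D)f=0$ is polynomial, so we may put $s=0$ in it. Thus the problem without drift also has closed-form controls. In proving (i), we may therefore assume $A=0$ and omit $s$.

Then $|u|$ is constant along each solution. In particular, the solutions of (2) exist for all time. The roots of $p_{u_i}$ are therefore of the form $i\omega$, with $\omega$ real. The coefficient $c_j$ is homogeneous of degree $j$, by the uniqueness in Lemma 2.1(ii). Hence

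$$N_i=\sum\omega^2=2c_2-c_1^2$$

is a nonnegative quadratic form on $\mathfrak g^*$.

Let $w\in\mathfrak g^*$ annihilate $\mathfrak l$. It is an equilibrium of (2), with linearization

$$\delta\dot\ell_a=\sum_j w([a,B_j])\,\delta u_j.$$

In particular, $\delta\dot u_i=0$, so the linearization is nilpotent. Lemma 2.2 gives $N_i(w)=0$. Since $N_i$ is nonnegative, $N_i(p+\tau w)=N_i(p)$ for all $p$ and $\tau$.

Consider the extremal starting at $p+\tau w$. The frequencies of its controls are bounded independently of $\tau$, and $|u|$ does not depend on $\tau$. Bernstein's inequality (Ref. 12) states that

$$\sup|\dot f|\le\omega_0\sup|f|$$

for a trigonometric sum with frequencies in $[-\omega_0,\omega_0]$. Therefore $\ddot u_i(0)$ is bounded in $\tau$. But

$$\dot u_i=\ell_{[B_i,U]},\qquad \ddot u_i=\ell_{[B_i,\dot U]}+\ell_{[[B_i,U],U]}.$$

At $t=0$, neither $U$ nor $\dot U$ depends on $\tau$. So $\ddot u_i(0)$ is affine in $\tau$, with slope $w([[B_i,U],U])$. This slope must vanish, and $U(0)\in h_0$ is arbitrary.

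It follows that the trilinear form $w([[a,b],c])$ on $h_0$ is alternating. By the Jacobi identity it is zero. Hence $[\mathfrak l,h_0]\subseteq\mathfrak l$, and $\mathfrak l$ is the subalgebra generated by $h_0$.

For (ii), we keep the drift and the variable $s$. The controls are bounded because $|M|$ is constant, so the $N_i$ are nonnegative forms in $(M,s)$. For $w\perp\mathfrak l$, the point $(w,0)$ is an equilibrium. In the linearization there, $\delta\dot s=0$, each $\delta\dot u_i$ depends only on $\delta s$, and $\delta\dot M$ depends only on $\delta s$ and $\delta u$. So it is nilpotent.

As before, the extremal starting at $(\tau w,1)$ has frequencies bounded in $\tau$. Conservation of $H$ and $|M|$ gives $|u|^2\le C|\tau|$ along it. Bernstein's inequality now yields

$$|\tau\langle w,[B_i,A]\rangle|=|\dot u_i(0)|\le C'|\tau|^{1/2}.$$

Letting $\tau\to\infty$, we get $[A,h_0]\subseteq\mathfrak l$. Together with (i), this proves (ii). ∎

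**Corollary 2.1.** Suppose that $A=0$, that the $B_i$ generate $\mathfrak g$, and that the problem has closed-form controls. Then

$$\mathfrak g=h_0+[h_0,h_0],\qquad \dim\mathfrak g\le m(m+1)/2,$$

and every optimal control is normal and is an exponential polynomial.

**Proof.** The equality and the bound follow from Theorem 2.1. Under this equality, every optimal control has a normal multiplier (Ref. 1, Theorem 3.3; see Ref. 13, Chapter 12, for measurable controls). Lemma 2.1(i) applies to every multiplier. ∎

**Example 2.1.** On $SO(n)$, a controllable problem without drift needs at least $n-1$ controls to have closed-form controls. The bound is attained by $h_0=so(n-1)^\perp$ with the standard cost (Ref. 6).

The sub-Riemannian problem on a Carnot group has closed-form controls if and only if the step is at most two. Indeed, in step two, the $\ell_{[B_i,B_j]}$ are constant and the equation for $u$ is linear.

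In the compact case with one input, closed-form controls occur only if $[A,B_1]=0$, since $[A,B_1]$ must be both parallel and orthogonal to $B_1$.

## 3. Splitting of the Hamiltonian

From now on, $\mathfrak g\subseteq so(n)$. In this section, $H$ may be any real quadratic form in $\mu=(M,s)\in\hat{\mathfrak g}$. We identify $\hat{\mathfrak g}$ with its dual. The *support* of a quadratic form is the range of its symmetric operator.

Adjoin a vector $x\in\mathbb R^n$, with Poisson brackets $\{x,\ell_a\}=ax$ and $\{x_i,x_j\}=0$. For a function $F(\mu)$, write $D_Ff=\{f,F\}$, and put $D=D_H$. The flow of $D$ is

$$\dot M=[\nabla_MH,M],\qquad \dot s=0,\qquad \dot x=(\nabla_MH)x.\tag{6}$$

Thus $x(t)=X(t)x(0)$ and $M(t)=X(t)M(0)\,{}^tX(t)$, where $\dot X=(\nabla_MH)X$ and $X(0)=I$. All solutions are bounded.

Suppose that $H$ has closed-form trajectories, that is, $X(t)$ is an exponential polynomial for a set of $\mu$ of positive measure. Then Lemma 2.1 applies to each coordinate function $f$ of $(\mu,x)$. By uniqueness, the coefficient $c_j$ of $p_f$ is homogeneous of degree $j$ in $\mu$ and independent of $x$.

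Choose a small ball in $\hat{\mathfrak g}$, with $s>0$, on which the roots $i\omega$ of each $p_f$ are simple. The real analytic functions $\omega(\mu)$ so obtained are the *frequencies*. They are homogeneous of degree one. Let $\Lambda$ be their integer span and $E$ their real span.

Put $K=\mathbb C(\mu,x)$ and $L=K(E)$, and let $\Gamma$ be the Galois group of $L/K$. It permutes the frequencies and acts faithfully on $E$. It commutes with partial differentiation, and hence preserves the Poisson bracket.

**Theorem 3.1.** Suppose that $\mathfrak g\subseteq so(n)$ and that $H$ has closed-form trajectories. Then the following results hold.

(i) $\Gamma$ acts on $E$ as a finite reflection group. Let $E_1,\dots,E_r$ be its nontrivial irreducible components.

(ii) There is a decomposition

$$H=q+\sum_{j=1}^r\epsilon_jH_j,\qquad \epsilon_j=\pm1.\tag{7}$$

Here $H_j$ is a nonnegative quadratic form, equal to half the sum of the squares of a basis of $E_j$. The form $q$ has its support in an abelian subalgebra $\mathfrak a$ which contains the center of $\hat{\mathfrak g}$. The $H_j$ and the linear functions in $\mathfrak a$ Poisson commute. Every linear combination of $q,H_1,\dots,H_r$ has closed-form trajectories.

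(iii) The support $\mathfrak k_j$ of $H_j$ is a subalgebra normalized by $\mathfrak a$. So is every sum $\sum_{j\in J}\mathfrak k_j$.

Part (i) is analogous to Knop's description of little Weyl groups by collective motion (Ref. 14). There, a group action is given in advance. Here, the subalgebras must be recovered from the frequencies. We begin by constructing the derivatives with respect to the action variables.

Let $\mathcal I$ be the field of integrals in $L$, and put

$$Z=\{c\in\mathcal I:\{c,\mathcal I\}=0\}.$$

This is a $\Gamma$-stable field containing $H$ and $s$.

Each $\alpha\in\Lambda$ has a nonzero homogeneous eigenfunction $f_\alpha\in L$, with $Df_\alpha=i\alpha f_\alpha$. For a frequency, take the function $\phi$ of (5). In general, take products and quotients. Since the roots of $p_f$ are simple, every coordinate function $f$ is a sum of eigenfunctions belonging to its own frequencies.

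**Lemma 3.1.** We have $E\subseteq Z$. The formula

$$\{f_\alpha,c\}=i(\partial_\alpha c)f_\alpha,\qquad c\in Z,\tag{8}$$

defines commuting derivations $\partial_\alpha$ of $Z$. They do not depend on the choice of eigenfunction, they are additive in $\alpha$, and

$$\partial_\alpha H=\alpha,\qquad \partial_\alpha\beta=\partial_\beta\alpha,\qquad \gamma\partial_\alpha\gamma^{-1}=\partial_{\gamma\alpha}$$

for $\alpha,\beta\in\Lambda$ and $\gamma\in\Gamma$.

**Proof.** We first show that

$$y\in L,\quad Dy\in\mathcal I\quad\Longrightarrow\quad Dy=0.\tag{9}$$

Otherwise, dividing $y$ by $Dy$ and averaging over $\Gamma$ gives polynomials $a,b$ with $D(a/b)=1$. Along a real solution starting where $b\ne0$, we get $a(t)=(t+t_0)b(t)$. This is impossible, since $a(t)$ is bounded and $b(t)$ is a nonzero trigonometric sum.

Put $\theta_\alpha=-i\log f_\alpha$ locally. Its brackets with elements of $L$, and with the $\theta_\beta$, lie in $L$. Also $D\theta_\alpha=\alpha$. For $c\in\mathcal I$,

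$$D\{\theta_\alpha,c\}=\{\alpha,c\}\in\mathcal I.$$

By (9), $\{\alpha,c\}=0$ and $\{\theta_\alpha,c\}\in\mathcal I$. In particular, $E\subseteq Z$.

If $c\in Z$ and $c'\in\mathcal I$, the Jacobi identity gives

$$\{\{\theta_\alpha,c\},c'\}=\{\{\theta_\alpha,c'\},c\}=0.$$

So $\partial_\alpha c=\{\theta_\alpha,c\}$ lies in $Z$. Two choices of $f_\alpha$ differ by a factor in $\mathcal I$, which does not affect (8). Additivity, equivariance, and $\partial_\alpha H=\alpha$ follow.

Finally,

$$D\{\theta_\alpha,\theta_\beta\}=\partial_\alpha\beta-\partial_\beta\alpha\in\mathcal I.$$

By (9), both sides vanish. Hence $\{\theta_\alpha,\theta_\beta\}\in\mathcal I$, and

$$[\partial_\alpha,\partial_\beta]c=\{\{\theta_\alpha,\theta_\beta\},c\}=0.\qquad ∎$$

The next lemma is the main step. It says that these derivations cannot create poles, even where the frequencies branch.

**Lemma 3.2.** Let $v$ be a divisorial valuation of $L$, and let $O=\{c\in Z:v(c)\ge0\}$. Then $\partial_\alpha O\subseteq O$ for all $\alpha\in\Lambda$.

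**Proof.** We may assume that $v$ is nontrivial on $Z$, and normalize it to have value group $\mathbb Z$ there.

First let $F\in O\cap K$. Both $D$ and $D_F=\{\cdot,F\}$ preserve the valuation ring of $K$. Moreover, $D_F$ commutes with $D$ and annihilates $\mathcal I$. For a frequency $\alpha$, write $f_\alpha=\rho(D)f$ as in (5), with $f$ a coordinate function. Then

$$(i\partial_\alpha F)^\nu f_\alpha=\rho(D)D_F^\nu f.$$

The valuation of the right-hand side is bounded below. So $\partial_\alpha F\in O$, and by additivity this holds for all $\alpha\in\Lambda$.

The extension $Z/(Z\cap K)$ is Galois with group $\Gamma$. We use the following facts on ramification in residue characteristic zero (Ref. 15, Chapters I and IV).

- The inertia group of $O$ is cyclic, say of order $e$ with generator $\sigma$.
- The fixed ring $O^\sigma$ is unramified over $O\cap K$, and has the same residue field $\kappa$ as $O$.
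- There is a uniformizer $z$ with $\sigma z=\zeta z$, where $\zeta$ is a primitive $e$th root of unity, and $O=\bigoplus_{0\le j<e}z^jO^\sigma$.

Let $\mathcal D$ be the complex span of the $\partial_\alpha$. It is finite dimensional and $\sigma$-stable. Each $\partial\in\mathcal D$ induces a derivation $O^\sigma\to Z/O$ which vanishes on $O\cap K$. It is therefore zero, the extension being unramified. Thus

$$\partial O^\sigma\subseteq O,\qquad v(\partial z)=v\big(z^{1-e}\partial(z^e)\big)\ge1-e.\tag{10}$$

For $\partial\ne0$, define its order by

$$d=\min_{y\ne0}\,\big(v(\partial y)-v(y)\big).$$

By (10), $d\ge-e$, and $\partial$ preserves $O$ if $d\ge-1$. The leading part $\bar\partial$ is a nonzero derivation of degree $d$ of the associated graded ring $\kappa[z,z^{-1}]$. If $\partial$ is an eigenvector of $\sigma$, its eigenvalue is $\zeta^d$.

Suppose that the lemma fails. Then some eigenvector $\partial$ has order $d\le-2$, and so $e\ge2$. By (10), $\bar\partial$ annihilates $\kappa$. Hence

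$$\bar\partial=az^{d+1}\partial_z,\qquad a\in\kappa,\quad a\ne0.$$

Let $\partial'\in\mathcal D$ be any nonzero eigenvector, of order $d'$. Write

$$\bar\partial'=z^{d'}(bz\partial_z+\delta),$$

where $b\in\kappa$ and $\delta$ is a derivation of $\kappa$. The two leading parts commute. Applying their commutator to $\kappa$ gives $d'\delta=0$. If $d'\ne0$, then $\delta=0$ and $b\ne0$, and the commutator is

$$ab(d'-d)z^{d+d'+1}\partial_z.$$

Therefore $d'=0$ or $d'=d$.

So the eigenvalues of $\sigma$ on $\mathcal D$ lie in $\{1,\zeta^d\}$. The map $\partial\mapsto\partial H$ carries $\mathcal D$ equivariantly onto $E\otimes\mathbb C$, so the same is true there. But $\sigma$ acts on the *real* space $E$ with order $e\ge2$. Its eigenvalues are closed under conjugation, which forces $\zeta^d=-1$ and $e=2$. Then $-e\le d\le-2$ gives $d=-2$ and $\zeta^d=1$, a contradiction. ∎

**Proof of Theorem 3.1.** *The frequencies are linear in the actions.* By Lemma 2.1, all divisorial valuations are nonnegative on $E$. By Lemma 3.2, they are nonnegative on $\partial_\alpha\beta$ and its conjugates. The elementary symmetric functions of these conjugates are therefore polynomials.

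The Poisson bracket lowers the total degree in $(\mu,x)$ by one, so these polynomials have degree zero. Thus

$$C(\alpha,\beta)=\partial_\alpha\beta$$

is a constant. It is real, as one sees by conjugating (8), since $\bar f_\alpha$ is an eigenfunction for $-\alpha$. By Lemma 3.1, $C$ extends to a $\Gamma$-invariant symmetric bilinear form on $E$.

If $\beta$ lies in the radical of $C$, it commutes with all eigenfunctions, and hence with $x$. Then $\nabla_M\beta=0$. So the radical is contained in $\mathbb Rs$, and is fixed by $\Gamma$.

*Proof of (i).* Let $O$ and $\sigma\ne1$ be as in Lemma 3.2. The form $C$ is nondegenerate on $(\sigma-1)E$. So every linear functional on the complexification of that space is given by an element of $\mathcal D$.

Let $\beta$ be an eigenvector of $\sigma$ in this complexification. Then $v(\beta)\ge1$, since $\sigma$ acts trivially on $\kappa$. Some $\partial\in\mathcal D$ has $\partial\beta=1$, so Lemma 3.2 gives $v(\beta)=1$. If $\beta'$ were a second, independent eigenvector, we could choose $\partial$ with $\partial\beta=0$ and $\partial\beta'=1$. Then

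$$\beta'/\beta\in O,\qquad \partial(\beta'/\beta)=1/\beta\notin O,$$

which is impossible. Hence $\sigma$ is a reflection.

The inertia group of $v$ in $L/K$ is contained in that of its restriction to $Z$. It is therefore trivial or generated by a reflection. The fixed field of the subgroup generated by all these inertia groups is unramified over every hypersurface of complex affine space. By purity of the branch locus (Ref. 16) and simple connectivity, that field is $K$. This proves (i).

*Proof of (ii).* As for any finite reflection group,

$$E=E^\Gamma\oplus E_1\oplus\dots\oplus E_r,$$

with the $E_j$ pairwise nonisomorphic. The summands are therefore $C$-orthogonal, and $\epsilon_jC$ is positive definite on $E_j$ for a suitable sign $\epsilon_j$. The elements of $E^\Gamma$ are linear functions of $\mu$.

Choose an $\epsilon_jC$-orthonormal basis $(e_{jk})$ of $E_j$, and put

$$H_j=\tfrac12\sum_ke_{jk}^2.$$

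This function is $\Gamma$-invariant, integral over $\mathbb C[\mu]$, and homogeneous of degree two. So it is a quadratic form, and it lies in $Z$.

Evaluation at a real point $w$ extends from $\mathbb C[\mu]$ to the integral extension generated by the frequencies. By Lemma 2.1(iii), such an extension is real on $E$. Consequently,

$$H_j(w)\ge0,\qquad H_j(w)=0\iff E_j\text{ evaluates to }0.\tag{11}$$

Let $q=H-\sum\epsilon_jH_j$. Since

$$\partial_\alpha H_j=\sum_kC(\alpha,e_{jk})e_{jk},\tag{12}$$

the function $\partial_\alpha q$ is the component of $\alpha$ in $E^\Gamma$. Diagonalize $C$ on $E^\Gamma$ and subtract signed squares in the same way. This gives a quadratic form $q_1$ in the elements of $E^\Gamma$ such that $F=q-q_1$ satisfies $\partial_\alpha F=c_\alpha s$, with $c_\alpha$ constant.

Taking the product over the frequencies, we have

$$\prod_\alpha(D_F-ic_\alpha s)\,x=0.$$

On $s=0$, the flow of $F$ thus makes $x(t)$ a bounded polynomial, hence a constant. So $\nabla_MF=0$ on $s=0$, and $F=s\ell$ with $\ell$ linear. Since $F$ and $s$ lie in $Z$, so does $\ell$.

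Let $\mathfrak a$ be the space of real linear functions of $\mu$ which lie in $Z$. It is an abelian subalgebra, and it contains the support of $q$. Enlarge it by the center of $\hat{\mathfrak g}$. It remains abelian, and it still commutes with every $H_j$.

Now let $F$ be any linear combination of $q,H_1,\dots,H_r$. Then $\partial_\alpha F\in E$. The polynomial

$$R_F(\lambda)=\lambda\prod_\alpha(\lambda-i\partial_\alpha F),\tag{13}$$

the product again being over the frequencies, has $\Gamma$-invariant coefficients. They are therefore polynomials in $\mu$, and $D_F$ annihilates them. By (8), $R_F(D_F)$ annihilates every coordinate function. So the trajectories of $F$ are exponential polynomials for all initial values.

*Proof of (iii).* Let $F=\sum_{j\in J}H_j=\frac12\langle S\mu,\mu\rangle$. Then $S\ge0$, and its range is $\sum_{j\in J}\mathfrak k_j$.

Take $w\in\ker S$. It is an equilibrium of $D_F$ on $\hat{\mathfrak g}$. By (11) and (12), all coefficients of (13) except the leading one vanish at $w$. For a linear function $f$, each $D_F^\nu f$ with $\nu\ge1$ also vanishes at $w$. Hence $R_F(D_F)f=0$ shows that $D_F^kf$ vanishes to second order at $w$, where $k=\deg R_F$.

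The linearization $\delta\mapsto[S\delta,w]$ is therefore nilpotent. So is $S^{1/2}(\operatorname{ad}w)S^{1/2}$. The latter operator is skew-symmetric, and must be zero. This says that

$$\langle w,[Sa,Sb]\rangle=0\qquad\text{for all }a,b\in\hat{\mathfrak g}.$$

Since $w\in\ker S$ was arbitrary, the range of $S$ is a subalgebra. Finally, $F$ Poisson commutes with $\mathfrak a$. So $\operatorname{ad}\mathfrak a$ commutes with $S$ and preserves its range. ∎

## 4. Decoupled Euler–Lagrange Equations

**Definition 4.1.** Equation (3) *decouples* if there are linear coordinates on $\mathfrak g$, arranged in blocks $y_1,\dots,y_l$, in which it has the form

$$\dot y_j=F_j(y_1,\dots,y_{j-1})\,y_j+b_j(y_1,\dots,y_{j-1}).\tag{14}$$

Thus each block satisfies a linear equation once the preceding blocks are known. This is the form obtained in Section 4 of Ref. 1. The blocks are not assumed to be orthogonal, or to bear any relation to the bracket or to the cost.

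**Theorem 4.1.** Let $\mathfrak g\subseteq so(n)$. The following statements are equivalent.

(a) The problem has closed-form trajectories, and (3) decouples.

(b) There is a chain of subalgebras $\mathfrak g=\mathfrak g_0\supset\mathfrak g_1\supset\dots\supset\mathfrak g_\nu$, with orthogonal projections $\Pi_k$, such that

$$P=\sum_{k=0}^\nu C_k\Pi_k,\qquad A=\sum_{k=0}^\nu a_k.\tag{15}$$

Here $C_k$ is a symmetric operator on $\mathfrak g_k$ which commutes with $\operatorname{ad}\mathfrak g_k$, and $a_k$ lies in the center of $\mathfrak g_k$.

In this case, every normal extremal is given by

$$X(t)=\exp(tY_\nu)\cdots\exp(tY_1)\exp(tY_0),\qquad Y_k=a_k+C_k\Pi_kM(0).\tag{16}$$

**Proof.** The implication from (b) to (a) and (16) is essentially that of Refs. 4–6. We include it for completeness. Put

$$\Phi_k(M)=\langle a_k,M\rangle+\tfrac12\langle C_k\Pi_kM,M\rangle.$$

This function Poisson commutes with every function of $\Pi_kM$. So the $\Phi_k$ commute, and the flow of $\Phi_k$ fixes $\Pi_jM$ for $j\ge k$. Running these flows in the order $k=0,\dots,\nu$ gives (16).

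The component $\Pi_\nu M$ is constant. The component $y$ of $M$ in $\mathfrak g_k\cap\mathfrak g_{k+1}^\perp$ satisfies

$$\dot y=\Big[\sum_{j>k}(a_j+C_j\Pi_jM),\,y\Big].$$

So (3) decouples.

For the converse, call a quadratic form $H$ on $\hat{\mathfrak g}$ *triangular* if there is a flag of spaces of linear functions

$$0=V_0\subseteq V_1\subseteq\dots\subseteq V_l=\hat{\mathfrak g},\qquad D_HV_j\subseteq V_{j-1}\cdot V_j.\tag{17}$$

If (3) decouples, then (4) is triangular, with $s$ taken as the first block. We prove the following statement by induction on $\dim\mathfrak g$.

*A triangular form with closed-form trajectories is a sum of invariant quadratic forms on the members of a chain of subalgebras $\mathfrak g_k\oplus\mathbb R$, each composed with the orthogonal projection.*

Comparing the terms of degree zero and one in $s$ then gives (15).

If $\mathfrak g$ is abelian, $H$ is itself invariant. Otherwise, add the center of $\hat{\mathfrak g}$ to every member of (17). This preserves the inclusions $DV_j\subseteq V_{j-1}\cdot V_j$. Let $V$ be the last proper member. Then

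$$DV\subseteq V\cdot V,\qquad D\hat{\mathfrak g}\subseteq V\cdot\hat{\mathfrak g}.$$

Choose $w\ne0$ orthogonal to $V$. It is orthogonal to the center, so it lies in $[\mathfrak g,\mathfrak g]$. The two inclusions show that $w$ is an equilibrium whose linearization has square zero.

Let $E'\subseteq E$ be the span of the frequencies of the coordinates of $\mu$. It is $\Gamma$-stable, and by Lemma 2.2 it evaluates to zero at $w$. Apply Theorem 3.1, and put

$$J=\{j:E_j\subseteq E'\}.$$

For $j\in J$, (11) gives $H_j(w)=0$, so that $w\perp\mathfrak k_j$.

For $j\notin J$, the space $E'$ is $C$-orthogonal to $E_j$, because $E_j$ occurs only once in $E$. By (8) and (12), $H_j$ then commutes with every coordinate of $\mu$. That is, $H_j$ is an invariant form on $\hat{\mathfrak g}$.

Let $\mathfrak k=\sum_{j\in J}\mathfrak k_j$. By Theorem 3.1(iii), $\mathfrak a+\mathfrak k$ is a subalgebra. It contains the center of $\hat{\mathfrak g}$, so it has the form $\hat{\mathfrak g}_1=\mathfrak g_1\oplus\mathbb R$. Its derived algebra lies in $\mathfrak k$. But $w$ lies in $[\mathfrak g,\mathfrak g]$ and is orthogonal to $\mathfrak k$. Hence $\mathfrak g_1\ne\mathfrak g$.

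We have now written $H$ as an invariant form on $\hat{\mathfrak g}$ plus the form

$$H'=q+\sum_{j\in J}\epsilon_jH_j,$$

whose support lies in $\hat{\mathfrak g}_1$. By (13), all trajectories of $H'$ are exponential polynomials, including those with $\mu\in\hat{\mathfrak g}_1$.

It remains to see that $H'$ is triangular on $\hat{\mathfrak g}_1$. For $f\in V_j\cap\hat{\mathfrak g}_1$, we have

$$D_{H'}f=D_Hf\in(V_{j-1}\cdot V_j)\cap(\hat{\mathfrak g}_1\cdot\hat{\mathfrak g}_1)=(V_{j-1}\cap\hat{\mathfrak g}_1)\cdot(V_j\cap\hat{\mathfrak g}_1).$$

The last equality is seen in a basis adapted both to the flag and to $\hat{\mathfrak g}_1$, in which all these spaces are spanned by monomials. The induction hypothesis applies to $H'$, and the theorem follows. ∎

**Remark 4.1.** When $A=0$, no further problems are obtained by allowing smooth nonlinear coordinates near $M=0$ in Definition 4.1. The quadratic Taylor part of (14) is again of the form (14), and it is linearly equivalent to (3).

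**Example 4.1.** In Example 4.1 of Ref. 1, $\mathfrak g=su(3)$, the space $h_0$ is the orthogonal complement of $u(2)$, and $0\ne A\in su(2)$. The chain is $su(3)\supset u(2)\supset\mathbb RA$. With a suitable normalization of the cost, (16) reads

$$X(t)=\exp(tA)\exp(-t\Pi_1M)\exp(tM).$$

The two nontrivial terms of (7) are supported on $su(3)$ and $su(2)$, and have opposite signs. The group $\Gamma$ is the product $S_3\times S_2$ of their Weyl groups.

**Example 4.2.** In Theorem 4.1, closed-form trajectories cannot be replaced by closed-form controls. On $SO(3)\times SO(2)\times SO(2)$, let $M_1,M_2,M_3,\sigma_1,\sigma_2$ be orthonormal coordinates, and take

$$H=\tfrac12\big(M_1^2+M_2^2+M_3^2+\sigma_1^2+\sigma_2^2\big)+\tfrac12(\sigma_1M_1+\sigma_2M_2).$$

This form is positive definite. The $\sigma_i$ are constant, and $(M_1,M_2,M_3)$ then satisfies a linear equation with constant coefficients. So (3) decouples, and the controls are of closed form.

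However, the angle $\theta$ of the first circle has derivative proportional to $\sigma_1+\frac12M_1(t)$. This is nonconstant for almost all initial values. The function $e^{i\theta(t)}$ is then entire, has no zeros, and is not a single exponential. It is therefore not an exponential polynomial, and the problem is not of the form (15).

## 5. Conclusions

The structure used in Ref. 1 to obtain explicit solutions is to a large extent necessary. For controllable systems without drift, on any matrix Lie group, exponential polynomial controls require step at most two. In the compact case, exponential polynomial trajectories determine a reflection group and a splitting of the Hamiltonian along subalgebras. Among the problems whose Euler–Lagrange equation decouples, such trajectories occur exactly for chains of subalgebras.

One question is left open. Theorem 3.1 shows that each $H_j$ is positive definite on a subalgebra $\mathfrak k_j$, but we have not proved in general that it is invariant under $\mathfrak k_j$. We expect that it is, and that the decoupling hypothesis in Theorem 4.1(a) can be omitted.
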